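# Geometric Wasserstein DRO with Early Stopping: The Exact Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Wasserstein DRO (GDRO) approximates its worst-case distribution by running a gradient flow on the data graph for a time $T$. The known error bound becomes small only as the flow approaches equilibrium, where the graph no longer matters. We ask how much of the worst case an early-stopped flow finds. When the radius of the uncertainty set is the length of the flow, we determine the answer exactly. It depends only on $\lambda T$, where $\lambda$ bounds the Hessian of the objective from above. The guaranteed fraction is $1-\frac12e^{-3/2}\approx88.84\%$ at $\lambda T=0$ and is asymptotic to $2/(\lambda T)$. The guarantee holds in every metric space for flows satisfying an evolution variational inequality. For GDRO on nearest-neighbor graphs it holds in the large-sample limit, uniformly over stopping times, and cannot be improved. For concave objectives on Hilbert spaces we also find the exact fraction when the radius is the distance reached. It is $94.38\%$, attained by a logarithmic spiral, whereas the best previous guarantee was $83.93\%$.

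## 1 Introduction

Distributionally robust optimization (DRO) trains a model against the worst distribution in a ball around the data. The inner maximization is often hard, so many methods run an ascent procedure for a while and declare the radius afterwards [1, 4]. Such a method is robust over the declared ball only if the ascent has found most of the risk that the ball contains.

GDRO, introduced by Liu *et al.* [1], moves probability along the edges of a nearest-neighbor graph by a gradient flow. It estimates the radius by the length of this flow. Its authors measure accuracy by an *error rate*, the fraction of the worst-case increase of the objective that the flow misses. Their Theorem 3.2 bounds this rate by $e^{-CT}$, where $C$ is an instance-dependent rate of convergence to equilibrium.

On a connected graph, however, the equilibrium is a Gibbs distribution that does not depend on the edges. It is the worst case of KL-DRO. Data geometry therefore influences GDRO only before equilibrium, while the bound $e^{-CT}$ is close to one for $T\ll1/C$. This leads to our question:

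*What is the largest possible error rate of the flow at a given finite time?*

We answer it with an explicit function $\mathcal E(\lambda T)$ (Section 3.1). We prove that it is the exact worst case for gradient flows in metric spaces and, in the large-sample limit, for GDRO itself (Section 3.2). No mixing rate or spectral gap enters. For flat geometries, such as the particle ascent of Wasserstein DRO, we obtain a second exact constant (Section 3.3). All extremal flows are planar (Section 4).

## 2 Preliminaries on Geometric Wasserstein DRO

**Notations.** The samples are $z_1,\dots,z_n$ and their losses are $\ell_i=\ell(z_i)$. We identify a probability vector $p$ with $\sum_ip_i\delta_{z_i}$, and $\hat P$ is the uniform vector. The graph has symmetric weights $w_{ij}\ge0$. We write $t_+=\max(t,0)$.

**Geometric Wasserstein distance.** Rates $v_{ij}\ge0$ move mass from $i$ to $j$, with speed $\|v\|_p$, according to

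$$\dot p_i=\sum_jw_{ij}(p_jv_{ji}-p_iv_{ij}),\qquad \|v\|_p^2=\sum_{i,j}w_{ij}p_iv_{ij}^2. \tag{1}$$

The squared distance $\mathcal{GW}^2(p^0,p^1)$ is the infimum of $\int_0^1\|v\|_p^2\,dt$ over solutions leading from $p^0$ to $p^1$. Cancelling opposite fluxes lowers the cost, so this is the upwind distance of [1], which builds on [2].

**The GDRO flow.** Up to an additive constant, the objective is $\mathcal R_n(p)=\sum_ip_i\ell_i-\beta\sum_ip_i\log(np_i)$, with $\beta>0$. The flow of [1, Equation 5] starts at $\hat P$ and uses

$$v_{ij}=(\psi_j-\psi_i)_+,\qquad \psi_i=\ell_i-\beta\log p_i. \tag{2}$$

It stays positive because $\max_i\psi_i$ cannot increase. Writing $I_n(p)=\|v\|_p^2$ for these rates, we have $\frac d{dt}\mathcal R_n=I_n$.

**Error rates.** Consider an ascent curve $x_t$ of an objective $\mathcal R$ in a space with distance $\mathsf d$. Let $D(T)=\mathsf d(x_0,x_T)$, and let $L(T)$ be the integral of its speed over $[0,T]$. The achieved gain and the worst-case gain are

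$$G(T)=\mathcal R(x_T)-\mathcal R(x_0),\qquad G^*(r)=\sup_{\mathsf d(x_0,y)\le r}\mathcal R(y)-\mathcal R(x_0).$$

We define

$$\mathrm{Err}^D(T)=1-\frac{G(T)}{G^*(D(T))}\ \le\ \mathrm{Err}^L(T)=1-\frac{G(T)}{G^*(L(T))},$$

and set both to zero for a constant curve. The first is the error rate of [1, Theorem 3.2]. The second uses the larger radius, which can be read off from the run. A subscript $n$ refers to the GDRO flow.

**Flows in metric spaces.** Let $\lambda\ge0$, and let $|\dot x_t|$ denote metric speed. An absolutely continuous curve is a *$\lambda$-flow* of $\mathcal R$ if $\mathcal R(x_t)$ is absolutely continuous and, for each $y$ and almost every $t$,

$$\frac d{dt}\mathcal R(x_t)=|\dot x_t|^2,\qquad \mathcal R(y)-\mathcal R(x_t)\le-\frac12\frac d{dt}\mathsf d^2(x_t,y)+\frac\lambda2\mathsf d^2(x_t,y). \tag{3}$$

The second condition is the evolution variational inequality [5, 6]. Examples include gradient ascent on a complete Riemannian manifold when $\nabla^2\mathcal R\preceq\lambda$, and Fokker–Planck equations in Wasserstein space.

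## 3 Main Results

We first define the extremal error rates, then state the guarantees, and finally turn to conventional DRO. All proofs are in the Appendix.

### 3.1 The Error Profile

For $s\ge3/2$, consider the equations

$$m^2+2(m-1)(1-e^{-s})=\Lambda^2-2s, \tag{4a}$$

$$(\Lambda-2)(1+m)\delta^2=2e^{-s}m(m-2\delta), \tag{4b}$$

where $\Lambda=s+\delta$. They have exactly one solution $(\delta,m)$ with $\Lambda\ge2$ and $0<2\delta\le m$ (Appendix A.1). Put

$$a(s)=\log\frac{2+(\Lambda-2)(1+\delta)e^s}{\Lambda},\qquad E(s)=1-\frac2\Lambda+\frac{2e^{-s}}{\Lambda(1+m)}. \tag{5}$$

The function $a$ maps $[3/2,\infty)$ onto $[0,\infty)$. We also need the constant

$$\mathcal E_\flat=\exp\Big(-\min_{u>0}\Big\{u+\frac{\arccos^2(e^{-u}/2)}u\Big\}\Big)\approx0.0562. \tag{6}$$

Table 1: Rounded values of (5).

| $s$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\lambda T=a(s)$ | 0 | 0.92 | 2.33 | 4.60 | 9.79 |
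| Error rate $E(s)$ | 0.112 | 0.215 | 0.396 | 0.609 | 0.800 |

### 3.2 Theoretical Properties

**Theorem 3.1** (Exact Error Rate). *Let $\mathcal E(a)$ be the supremum of $\mathrm{Err}^L(T)$ over all $\lambda$-flows with $\lambda T=a$, in all metric spaces. Then*

$$\mathcal E(a(s))=E(s)\qquad\text{for every }s\ge3/2,$$

*and the supremum is attained in the Euclidean plane. The function $\mathcal E$ is continuous and nondecreasing, with*

$$\mathcal E(0)=\tfrac12e^{-3/2},\qquad 1-\mathcal E(a)\sim2/a\quad(a\to\infty).$$

Each run thus yields the certificate $G^*(L(T))\le G(T)/(1-\mathcal E(\lambda T))$. For $\lambda=0$, the worst-case gain is at most $1.126$ times the observed gain at every time. For $\lambda>0$, nearby trajectories can separate like $e^{\lambda T}$, yet the approximation factor grows only linearly.

The upwind distance is asymmetric, so Theorem 3.1 does not apply directly on a finite graph. We transfer it under the manifold hypothesis that motivates GDRO.

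**Sampling model.** The samples are i.i.d. with a smooth positive density $\rho$ on a smooth, closed, connected $d$-dimensional submanifold $M$ of a Euclidean space. Two samples are adjacent if either is among the $k$ nearest neighbors of the other. Define $\varepsilon$ by $k=n\omega_d\varepsilon^d$, where $\omega_d$ is the volume of the unit ball. We assume

$$\varepsilon\to0,\qquad k\varepsilon^2/\log n\to\infty.$$

Each edge has weight $2(d+2)/(k\varepsilon^2)$, which only fixes the units of time and length. All differential operators refer to the metric $g=\rho^{2/d}g_{\rm Eucl}$ on $M$. Its volume measure $\mu_0$ is the data distribution.

**Theorem 3.2** (Time-Uniform Guarantee for GDRO). *Almost surely, the following holds for every smooth nonconstant $\ell$, every $\beta>0$ and every $\lambda\ge0$. If*

$$\nabla^2\ell-\beta\,\mathrm{Ric}\preceq\lambda g, \tag{7}$$

*then*

$$\limsup_{n\to\infty}\ \sup_{T>0}\ \big[\mathrm{Err}^L_n(T)-\mathcal E(\lambda T)\big]\le0.$$

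By compactness, every smooth loss satisfies (7) for some $\lambda$, and this $\lambda$ can be kept bounded as $\beta\to0$. The guarantee therefore survives the small entropy weights that GDRO is designed for. It also bounds $\mathrm{Err}^D_n$.

**Theorem 3.3** (Tightness for GDRO). *For all $a,\gamma>0$ there is an instance of Theorem 3.2 with $\lambda T=a$ such that, almost surely,*

$$\liminf_n\mathrm{Err}^L_n(T)\ge\mathcal E(a)-\gamma.$$

*There is also such an instance with $\liminf_n\mathrm{Err}^D_n(T)\ge\max\{\mathcal E_\flat,\,1-2/a\}-\gamma$.*

Hence $\mathcal E$ is the exact large-sample error rate of GDRO at the length radius. The asymptotic fraction $2/(\lambda T)$ is exact at both radii.

### 3.3 Connections with Conventional DRO Methods

**Theorem 3.4** (Exact Error Rate in Flat Geometry). *Every $0$-flow in a Hilbert space satisfies $\mathrm{Err}^D(T)\le\mathcal E_\flat$, and equality is attained in the plane. For concave $\mathcal R$ with $\mathcal R(x_0)$ finite, the same bound holds at every iterate of*

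$$x_{j+1}=\arg\max_x\ \mathcal R(x)-\frac{\|x-x_j\|^2}{2\tau_j},$$

*for arbitrary step sizes $\tau_j>0$.*

The iteration is the flat counterpart of the implicit scheme in [1, Equation 4]. No smoothness is assumed, and convex constraints can be included in $\mathcal R$.

**Remark** (Connection with WDRO). Let $\ell$ be concave on a Euclidean space, and move each sample by $\dot z_i=\nabla\ell(z_i)$. This is a $0$-flow of the mean loss in the root-mean-square norm. In any transport plan from $\hat P$, sending each sample to its mean destination does not increase the cost or decrease the mean loss. So at every time the particles achieve at least $94.38\%$ of the worst-case gain over the $W_2$-ball that they have reached.

## 4 Worst-Case Instances

We identify the plane with $\mathbb C$. The following lemma builds an objective from a prescribed trajectory.

**Lemma 4.1** (Planar Realization). *Let $x_t\neq0$ be a $C^1$ curve whose argument is nondecreasing and grows by at most $\pi$. Suppose that $\nu_t=\lambda x_t-\dot x_t$ is absolutely continuous and that $\dot\nu_t$ is almost everywhere a nonnegative multiple of $\mathrm ix_t$. Then $x$ is a $\lambda$-flow of*

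$$\mathcal R(z)=\tfrac\lambda2|z|^2-N(z),\qquad N(z)=\max_t\langle\nu_t,z\rangle,$$

*and $N(x_t)=\langle\nu_t,x_t\rangle$.*

**1. Turning arc.** The extremal flow for Theorem 3.1 turns toward a better point $y=0$ and then runs straight at it. Appendix A.3 gives the formulas. For $\lambda=0$, the arc is an involute of a circle.

**2. Logarithmic spiral.** Let $u\approx1.229$ be a minimizer in (6), and put $\varphi=\arccos(e^{-u}/2)$ and $q=u/\varphi$. For $\theta\in[0,\varphi]$ set

$$x=e^{(-q+\mathrm i)\theta},\qquad \nu=(q-\mathrm i)e^{(-1/q+\mathrm i)\theta}.$$

The vector $-dx/d\theta$ is a positive multiple of $\nu$, so we can choose time such that $\dot x=-\nu$. Moreover, $d\nu/d\theta=\mathrm i(q+1/q)e^{(-1/q+\mathrm i)\theta}$. Lemma 4.1 applies with $\lambda=0$ and gives

$$\mathcal R(0)-\mathcal R(x)=qe^{-(q+1/q)\theta}.$$

Since $|x_T-x_0|^2=1+e^{-2u}-2e^{-u}\cos\varphi=1$, the point $y=0$ lies in the ball reached. Hence $\mathrm{Err}^D\ge e^{-u-\varphi^2/u}=\mathcal E_\flat$.

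**3. Unexplored direction.** Take $\mathcal R(z)=z_1+\frac a2z_2^2$, $x_0=0$, $\lambda=a$ and $T=1$. Then $G=D=1$, while $y=(0,1)$ gains $a/2$. Hence $\mathrm{Err}^D\ge1-2/a$.

## 5 Related Work

The error rate comes from [1], whose exponential bound rests on the entropy dissipation estimate of [2]. The closest work is by Wei, Zhu and Xia [3]. They prove that projected gradient descent on a smooth convex function, with step equal to the inverse smoothness constant, achieves the sharp fraction $0.8392\ldots$ of the best decrease at the same radius. Their bound passes to the flow as the step vanishes, and they show that the factor for the flow is below one [3, Section 2.4]. Theorem 3.4 identifies this factor. Theorems 3.1–3.3 concern a larger ball, nonconcave objectives and non-Euclidean spaces. Earlier, [9] proved a factor $1/2$ for truncated conjugate gradients on convex quadratics.

Early stopping is compared with penalization in [10, 11], and path lengths are bounded in [12]. [14] applies gradient flows to penalized DRO, with guarantees based on convergence to equilibrium. Our proof of Theorem 3.1 is a continuous-time dual certificate in the spirit of performance estimation [13].

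The passage from graphs to manifolds is only a tool here. It follows the method of Sandier and Serfaty [15], which has been used for upwind interaction equations [16] and finite volume schemes [17]. Consistency estimates similar to Lemma A.1 are known for nearest-neighbor Laplacians [18].

## 6 Conclusion

An early-stopped gradient flow finds a definite fraction of the worst case in the ball that it declares. At the length radius, we have determined the optimal fraction for every value of $\lambda T$. This gives GDRO a sharp guarantee during the period in which its weights still depend on the data geometry.

## A Appendix

### A.1 Derivation of the Parameters

Let $c=1-e^{-s}\in[3/4,1]$, and let $\delta\ge\delta_0:=(2-s)_+$, so that $\Lambda\ge\max(2,s)$. Equation (4a) reads

$$(m+c)^2=\Lambda^2-2s+2c+c^2.$$

The right side lies between $\Lambda^2-2\Lambda+2c+c^2$ and $\Lambda^2$. This lower bound exceeds $(\Lambda-1)^2$. It is also at least $(\Lambda/3+c)^2$. Indeed, the difference is affine in $c$, and equals $\frac89\Lambda^2-\frac52\Lambda+\frac32>0$ at $c=3/4$ and $\frac89(\Lambda-\frac32)^2$ at $c=1$. So (4a) has a unique positive root $m(\delta)$, and

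$$\Lambda/3\le m\le\Lambda,\qquad 0<\frac{dm}{d\delta}=\frac\Lambda{m+c}<2. \tag{8}$$

We have $m(\delta_0)\ge2\delta_0$. This is clear for $s\ge2$. For $s<2$, the right side of (4a) is $2\delta_0\le1$, and the left side at $m=2\delta_0$ is at most $2\delta_0$.

The function $m-2\delta$ decreases strictly to $-\infty$, so it is nonnegative exactly on an interval $[\delta_0,\delta_1]$. On this interval $\delta/m$ increases, by (8). After division by $m^2$, the left side of (4b) increases from zero and the right side decreases strictly to zero. There is therefore exactly one solution, and it has $\delta>0$.

From $2\delta\le m\le\Lambda$ we get $\delta\le s$. Local boundedness and uniqueness make the solution continuous in $s$.

At $s=3/2$ the solution is $(\delta,m)=(1/2,1)$, which gives $a=0$ and $E=\frac12e^{-3/2}$. As $s\to\infty$, (4b) gives $\delta^2\le2e^{-s}\Lambda/(\Lambda-2)\to0$. Hence

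$$a(s)=s+o(1),\qquad 1-E(s)\sim2/s. \tag{9}$$

Since $a(s)\ge0$, its range is $[0,\infty)$.

### A.2 Proof of Lemma 4.1

Fix $t$. The derivative of $t'\mapsto\langle\nu_{t'},x_t\rangle$ is a nonnegative multiple of $\sin(\arg x_t-\arg x_{t'})$. This function is therefore maximal at $t'=t$, and $N(x_t)=\langle\nu_t,x_t\rangle$.

Since $\dot\nu\perp x$, we get $\frac d{dt}\mathcal R(x_t)=\langle\lambda x-\nu,\dot x\rangle=|\dot x|^2$. Finally, $N(y)\ge\langle\nu_t,y\rangle$ gives

$$\mathcal R(y)-\mathcal R(x_t)\le\langle\dot x_t,y-x_t\rangle+\tfrac\lambda2|y-x_t|^2,$$

which is the second condition in (3). ∎

### A.3 Proof of Theorem 3.1

Fix $s\ge3/2$. Put $\eta=e^{-s}$ and $\lambda=\Lambda-2$.

**Step 1: a reference profile.** For $\tau\in[0,\Lambda]$, write $u=\tau-s$ and

$$F=\eta m^2-2\eta mu-\tfrac\lambda2(1+m)u^2.$$

Define the following functions.

| | Phase I: $0\le\tau\le s$ | Phase II: $0\le u\le\delta$ |
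|---|---|---|
| $V$ | $\lambda+2e^{-\tau}$ | $\lambda+2\eta+\lambda u$ |
| $\bar r$ | $\sqrt{\Lambda^2-2\tau-2(m-1)\eta(e^\tau-1)}$ | $m-u$ |
| $P$ | $1+(m-1)e^{\tau-s}$ | $m-u$ |
| $B$ | $e^{-\tau}/V$ | $F/(\bar r^2V)$ |
| $C$ | $0$ | $mu/\bar r^2$ |

Also put $A=(1+C\bar r)/(2V)$. Primes denote $d/d\tau$.

By (4a), all these functions are continuous at $\tau=s$. We have $(\bar r^2)'=-2P<0$, so $\bar r$ decreases from $\Lambda$ to $m-\delta>0$. In Phase II, $F$ decreases and vanishes at $u=\delta$, by (4b). Thus $B,C\ge0$.

Introduce time by $\dot\tau=V$ and $\tau(0)=0$. The terminal time $T=\int_0^\Lambda d\tau/V$ satisfies

$$\lambda T=\log\frac{\lambda e^s+2}{\Lambda}+\log\frac{\lambda+2\eta+\lambda\delta}{\lambda+2\eta}=a(s).$$

We claim that

$$\dot A=B+C,\qquad \dot B+\lambda B+\lambda C=-CV/\bar r. \tag{10}$$

In Phase I, both follow from $V'=\lambda-V=-2e^{-\tau}$.

In Phase II, the quantity $K=V+\lambda\bar r=\lambda(1+m)+2\eta$ is constant. Direct expansion gives

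$$F'\bar r+2F=-Kmu,\qquad F'=K-(1+m)V.$$

The first identity yields

$$\dot B=(F'\bar r+2F)/\bar r^3-\lambda B=-KC/\bar r-\lambda B,$$

which is the second equation of (10). The two identities together yield

$$2V(KA+B\bar r)=K-F'=(1+m)V.$$

So $KA+B\bar r=(1+m)/2$. Differentiating gives $K\dot A=BV-\dot B\bar r=K(B+C)$, which proves (10).

At times $0$ and $T$, the values are

$$B_0=\frac1\Lambda,\qquad B_T=0,\qquad A_0=\frac1{2\Lambda},\qquad A_T=\frac{1+m}{2K},\qquad\text{so}\quad\frac{A_0}{A_T}=E(s). \tag{11}$$

**Step 2: the upper bound.** If $x_t$ is a $\lambda'$-flow for $(\mathsf d,\mathcal R)$, then $x_{\alpha t}$ is an $\alpha\lambda'$-flow for $(b\,\mathsf d,\alpha b^2\mathcal R)$, for any $\alpha,b>0$. This rescaling preserves error rates. Any nonconstant flow with $\lambda'T'=a(s)$ can therefore be normalized to have the $\lambda$ and $T$ of Step 1, and length $\Lambda$.

Fix $y$ with $\mathsf d(x_0,y)\le\Lambda$ and $\mathcal R(y)$ finite. Put

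$$h=\mathcal R(y)-\mathcal R(x_t),\qquad r=\mathsf d(x_t,y),\qquad v=|\dot x_t|.$$

By (3) and $|\dot r|\le v$, almost everywhere

$$\dot h=-v^2,\qquad h\le-r\dot r+\tfrac\lambda2r^2,\qquad h\le rv+\tfrac\lambda2r^2. \tag{12}$$

Let $\Psi=Ah+\frac12Br^2$. Using (10) and (12),

$$\begin{aligned}
\dot\Psi&=B(h+r\dot r)+Ch-Av^2+\tfrac12\dot Br^2\\
&\le\tfrac12(\dot B+\lambda B+\lambda C)r^2+Crv-Av^2\\
&=-\frac{C}{2\bar rV}(Vr-\bar rv)^2-\frac{v^2}{2V}\ \le\ \frac V2-v.
\end{aligned} \tag{13}$$

Both $V$ and $v$ integrate to $\Lambda$ over $[0,T]$. Hence, by (11),

$$A_Th_T-A_0h_0\le\frac{r_0^2}{2\Lambda}-\frac\Lambda2\le0.$$

So $h_T\le E(s)h_0$, or equivalently $G(T)\ge(1-E(s))h_0$. Taking the supremum over $y$ gives $\mathrm{Err}^L(T)\le E(s)$.

**Step 3: attainment.** In Phase I we have $P'=P-1$, and so $(\bar r^2-P^2)'=-2P^2$. The difference $\bar r^2-P^2$ vanishes for $\tau\ge s$. Hence $Q=\sqrt{\bar r^2-P^2}$ is well defined, and it is of order $\sqrt{s-\tau}$ just before $s$.

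Let $\theta$ be continuous, with the integrable derivative $\theta'=P/Q$ in Phase I, and constant in Phase II. Set

$$x=-(P+\mathrm iQ)e^{\mathrm i\theta}.$$

In Phase I, $P'-\theta'Q=-1$ and $Q'+\theta'P=0$. It follows that $x'=e^{\mathrm i\theta}$, and this also holds in Phase II. The curve therefore has length $\Lambda$, speed $V$, and $|x|=\bar r$.

Its argument has derivative $Q/\bar r^2$. This lies in $[0,1/m]$ in Phase I and vanishes in Phase II. By (8), the total increase is at most $s/m\le3<\pi$.

The vector $\nu=\lambda x-Ve^{\mathrm i\theta}$ satisfies

$$\nu'=(\lambda-V'-\mathrm iV\theta')e^{\mathrm i\theta}.$$

This equals $(V/Q)\,\mathrm ix$ in Phase I and zero in Phase II. So Lemma 4.1 applies.

For $y=0$ we obtain $r=\bar r$, $v=V$ and $h=PV+\frac\lambda2\bar r^2>0$. The first inequality of (12) is then an equality everywhere, and the second is an equality wherever $C>0$. Thus (13) holds with equality throughout. Since $r_0=\Lambda$, we get $h_T=E(s)h_0$. This proves $\mathcal E(a(s))=E(s)$.

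A $\lambda$-flow is also a flow for every larger $\lambda$, so $\mathcal E$ is nondecreasing. It is continuous because $a$ and $E$ are continuous and $a(s)\to\infty$. Its value at zero was computed in Appendix A.1, and its asymptotics follow from (9). ∎

### A.4 Proof of Theorem 3.2

Convergence of measures means weak convergence. Almost surely $\hat P\to\mu_0$. For a smooth vector field $\xi$ and adjacent samples, let $\xi_{ij}=-\xi_{ji}$ be the line integral of $\xi$ along the shortest geodesic from $z_i$ to $z_j$. In particular, $(\nabla\phi)_{ij}=\phi(z_j)-\phi(z_i)$.

**Lemma A.1** (Consistency). *Almost surely, uniformly in $i$ and over $C^2$-bounded sets of vector fields,*

$$\sum_jw_{ij}\xi_{ij}=\operatorname{div}\xi(z_i)+o(1),\qquad \sum_jw_{ij}(\xi_{ij})_+\zeta_{ij}=\langle\xi,\zeta\rangle(z_i)+o(1).$$

*Proof.* Choose $\kappa=\kappa_n$ with $\varepsilon^2\ll\kappa\ll\varepsilon$ and $k\kappa^2\gg\log n$. Each probabilistic estimate below is Bernstein's inequality conditional on $z_i$, followed by a union bound and the Borel–Cantelli lemma.

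Put $b=\rho^{1/d}$. A Euclidean ball of radius $t$ about $z\in M$ has mass $\omega_d(b(z)t)^d(1+O(t^2))$. So the distance from $z_i$ to its $k$-th neighbor is $(1+O(\kappa))\varepsilon/b(z_i)$, uniformly in $i$.

Near the diagonal, $\mathsf d_g^2(z,z')$ and $b(z)b(z')|z-z'|^2$ are smooth symmetric functions with the same quadratic term. In midpoint and difference coordinates both are even in the difference. They therefore differ by $O(|z-z'|^4)$.

Let $y_{ij}=\exp_{z_i}^{-1}z_j$. Since $\sqrt{bb'}/\min(b,b')=\exp(\frac12|\log b-\log b'|)$, the neighbors of $i$ are the samples for which $y_{ij}$ lies in

$$S_i=\big\{y:\ |y|\le\varepsilon\big(1+\tfrac12|\langle\nabla\log b(z_i),y\rangle|\big)\big\},$$

up to those in a shell of relative width $O(\kappa)$. This shell contains $O(k\kappa)$ samples.

The set $S_i$ is centrally symmetric, and it differs from the ball of radius $\varepsilon$ by relative volume $O(\varepsilon)$. The density of $\mu_0$ in normal coordinates is $1+O(\varepsilon^2)$. For unit vectors $e,e'$, the mean of $\langle e,y\rangle_+\langle e',y\rangle$ over that ball is $\varepsilon^2\langle e,e'\rangle/(2(d+2))$. Adding the bias, the shell and the sampling error, we obtain

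$$\Big|\sum_jw_{ij}y_{ij}\Big|=O\Big(\varepsilon+\frac\kappa\varepsilon+\sqrt{\frac{\log n}{k\varepsilon^2}}\Big),$$

$$\sum_jw_{ij}\langle e,y_{ij}\rangle_+\langle e',y_{ij}\rangle=\langle e,e'\rangle+O\Big(\varepsilon+\kappa+\sqrt{\frac{\log n}k}\Big).$$

A $1/n$-net makes the second estimate uniform in $e,e'$. Applying it to $\pm e$ gives $\sum_jw_{ij}\,y_{ij}\otimes y_{ij}\to2\,\mathrm{Id}$. Both claims now follow from

$$\xi_{ij}=\langle\xi,y_{ij}\rangle+\tfrac12\langle\nabla_{y_{ij}}\xi,y_{ij}\rangle+O(|y_{ij}|^3).\qquad∎$$

Define the limiting objective and its dissipation by

$$\mathcal R(\mu)=\int\ell\,d\mu-\beta\,\mathrm{KL}(\mu\|\mu_0),\qquad I(\mu)=\sup_{\xi\text{ smooth}}\int\big(2\langle\xi,\nabla\ell\rangle+2\beta\operatorname{div}\xi-|\xi|^2\big)d\mu.$$

Here $-\mathcal R/\beta$ is the entropy relative to $e^{\ell/\beta}\mu_0$, and $I/\beta^2$ is the corresponding Fisher information in dual form. Condition (7) says that the Bakry–Émery curvature of this measure is at least $-\lambda/\beta$. We use the following published result; see [7, 8] and [6, Theorem 3.5 and Section 4].

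**Fact A.2.** *Under (7), the solution $\mu_t$ of $\partial_t\mu=\beta\Delta\mu-\operatorname{div}(\mu\nabla\ell)$ starting from $\mu_0$ is a $\lambda$-flow of $\mathcal R$ for $W_2$. It is the only absolutely continuous curve from $\mu_0$ that satisfies, for all $t$,*

$$\mathcal R(\mu_t)-\mathcal R(\mu_0)\ge\frac12\int_0^t\big(|\dot\mu|^2+I(\mu)\big).$$

**Lemma A.3** (Semicontinuity).

1. *If $p^n\to\mu$, then $\limsup\mathcal R_n(p^n)\le\mathcal R(\mu)$ and $\liminf I_n(p^n)\ge I(\mu)$.*
2. *Let $p^n_t$ solve (1) on a fixed interval, with speeds $\sigma_n$ bounded in $L^2$. Along a subsequence, $\sigma_n\rightharpoonup\sigma$ and $p^n_t\to\mu_t$ uniformly in $t$. The limit is absolutely continuous for $W_2$, with $|\dot\mu|\le\sigma$.*
3. *If $p^n\to\mu$, then $W_2(\mu_0,\mu)\le\liminf\mathcal{GW}(\hat P,p^n)$.*

*Proof.* The first inequality in Part 1 is the joint lower semicontinuity of relative entropy. For the second, use $t_+^2\ge2\alpha t-\alpha^2$ with $\alpha=(\xi_{ij})_+$, together with $p_i\log(p_i/p_j)\ge p_i-p_j$. By symmetry of the weights,

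$$I_n(p)\ge\sum_ip_i\sum_jw_{ij}\big[2(\xi_{ij})_+(\ell_j-\ell_i)+2\beta\xi_{ij}-(\xi_{ij})_+^2\big].$$

Apply Lemma A.1 and take the supremum over $\xi$.

For Part 2, let $\phi(t,z)$ be smooth. The Cauchy–Schwarz inequality and Lemma A.1 give

$$\frac d{dt}\int\phi\,dp^n_t\le\int\partial_t\phi\,dp^n_t+\sigma_n\big(\|\nabla\phi\|_{L^2(p^n_t)}+o(1)\big). \tag{14}$$

Applied to $\pm\phi$, this gives equicontinuity, so a subsequence converges uniformly. For $\phi$ supported in a time interval $(t_1,t_2)$, the limit satisfies

$$\Big|\iint\partial_t\phi\,d\mu_t\,dt\Big|\le\|\sigma\|_{L^2(t_1,t_2)}\,\|\nabla\phi\|_{L^2(\mu_tdt)}.$$

By the Riesz theorem, $\mu$ solves a continuity equation on this interval with kinetic energy at most $\int_{t_1}^{t_2}\sigma^2$. The Benamou–Brenier formula then gives

$$W_2^2(\mu_{t_1},\mu_{t_2})\le(t_2-t_1)\int_{t_1}^{t_2}\sigma^2.$$

This proves Part 2. Part 3 follows by applying it to nearly optimal curves. ∎

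**Convergence of gain and length.** For the GDRO flow, $G_n(t)=\int_0^t\sigma_n^2\le\max\ell-\min\ell$. Take a subsequential limit as in Lemma A.3. Part 1, Part 2 and Fatou's lemma give

$$\mathcal R(\mu_t)-\mathcal R(\mu_0)\ge\limsup\int_0^t\sigma_n^2\ge\liminf\int_0^t\sigma_n^2\ge\max\Big\{\int_0^t\sigma^2,\ \int_0^tI(\mu)\Big\}.$$

Since $\sigma\ge|\dot\mu|$, Fact A.2 identifies $\mu$ as the Fokker–Planck flow. The left side then equals $\int_0^t|\dot\mu|^2$. So $\sigma=|\dot\mu|$ and the $L^2$ norms converge, which gives $\sigma_n\to|\dot\mu|$ strongly. Consequently, locally uniformly in $t$,

$$p^n_t\to\mu_t,\qquad G_n(t)\to G(t),\qquad L_n(t)\to L(t). \tag{15}$$

**Uniformity in time.** It suffices to prove the bound along subsequences with stopping times $T_n\to T\in[0,\infty]$.

*Case $0<T<\infty$.* Apply Parts 1 and 3 of Lemma A.3 to nearly worst distributions. This gives $\limsup G_n^*(L_n(T_n))\le G^*(L(T))$. Since $\ell$ is nonconstant, $G(T)>0$. Now use (15), Theorem 3.1 and the continuity of $\mathcal E$.

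*Case $T=0$.* Let $S=\|\nabla\ell\|_{L^2(\mu_0)}=\sqrt{I(\mu_0)}>0$, and write $L_n=L_n(T_n)\to0$. By (15) and Part 1, $\sigma_n\ge S-o(1)$ uniformly on $[0,T_n]$. So $G_n(T_n)\ge(S-o(1))L_n$.

Any point of the ball is reached by a curve of action at most $(1+o(1))L_n^2$. By Part 2, such curves converge uniformly to $\mu_0$. The entropy term of $\mathcal R_n$ is maximal at $\hat P$, so (14) with $\phi=\ell$ gives $G_n^*(L_n)\le(S+o(1))L_n$. The error rate tends to zero.

*Case $T=\infty$.* If $\lambda>0$, then $\mathcal E(\lambda T_n)\to1$ and the bound is immediate.

If $\lambda=0$, integrating (3) gives $\sup\mathcal R-\mathcal R(\mu_t)\le\operatorname{diam}(M)^2/(2t)$. By monotonicity of $G_n$ and (15),

$$\liminf G_n(T_n)\ge\sup\mathcal R-\mathcal R(\mu_0).$$

By Part 1, the right side is at least $\limsup G_n^*(\infty)$. Again the error rate tends to zero. ∎

### A.5 Proof of Theorem 3.3

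Choose the relevant instance from Section 4, with parameter $\lambda_0$ such that $\lambda_0T<a$. For the first and third instances, take $\lambda_0T$ close to $a$. Move the comparison point $y$ slightly toward $x_0$. We then have two strict inequalities:

- The vector $\xi=y-x_0$ is shorter than the radius, which is $L(T)$ or $D(T)$.
- The number $1-G(T)/(\mathcal R(y)-\mathcal R(x_0))$ exceeds the claimed lower bound.

Each step below preserves both.

**Step 1: a smooth loss on a torus.** Replace the convex Lipschitz function $N$, if present, by a mollification $\tilde N$. The subgradient inequalities for the two flows give

$$\tfrac12\tfrac d{dt}|x-\tilde x|^2\le\lambda_0|x-\tilde x|^2+2\|N-\tilde N\|_\infty.$$

So the flows converge uniformly as the mollification vanishes. Gains converge, and length is lower semicontinuous.

Next, replace each term $z_i^2/2$ by a smooth Lipschitz function with second derivative at most one that agrees with it on a large interval. The objective is now Lipschitz. Multiplying it by a smooth cutoff $\chi(z/S)$, with $0\le\chi\le1$ and $\chi=1$ near the origin, raises its Hessian bound by $O(1/S)$.

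For large $S$ we obtain a smooth function $\ell$ on a large flat torus $\mathbb T^2$, with $\nabla^2\ell\preceq\lambda_1$ for some $\lambda_1<\lambda:=a/T$. We again write $x_t$ for its flow.

**Step 2: the data manifold.** Let $f$ be a smooth positive probability density on $\mathbb T^2$, and let $\mathbb T^J$ be a flat torus of unit volume with coordinates $\vartheta$. Set

$$M=\mathbb T^2\times\mathbb T^J,\qquad g=dx^2+f(x)^{2/J}d\vartheta^2.$$

This manifold has volume one, and its volume measure has base marginal $f$. Embed it isometrically by Nash's theorem and sample uniformly, so that $\rho=1$.

The Hessian of $\ell(x)$ on $M$ is block diagonal. Its blocks are $\nabla_x^2\ell$ and $J^{-1}\langle\nabla\log f,\nabla\ell\rangle\,\mathrm{Id}$. So for any $f$, condition (7) holds once $J$ is large and then $\beta$ is small.

The base marginal of $\mu_t$ is the law of

$$dX=(\nabla\ell+\beta\nabla\log f)(X)\,dt+\sqrt{2\beta}\,dW,\qquad X_0\sim f,$$

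which does not depend on $J$. Let $\beta\to0$, and then let $f$ concentrate at $x_0$. This law converges to $\delta_{x_t}$.

Projection onto the base is $1$-Lipschitz. Hence the lower limits of the distance and the length of $\mu$ are at least those of $x$. For the length, this follows by comparing on finite partitions. Relative entropy is nonnegative, so the upper limit of the gain of $\mu$ is at most $\ell(x_T)-\ell(x_0)$. By (15) and Part 3 of Lemma A.3, these bounds pass to the GDRO flow when $n\to\infty$ is taken first.

**Step 3: a better distribution in the ball.** Regard $\xi$ as a constant horizontal vector field on $M$. Let $q_t$ solve (1) on $[0,1]$, starting from $\hat P$, with rates $v_{ij}=(\xi_{ij})_+$. Lemma A.1 gives $\mathcal{GW}(\hat P,q_1)\le|\xi|+o(1)$. Testing against $\ell(x+(1-t)\xi)$ gives

$$\int\ell\,dq_1\to\int\ell(x+\xi)f(x)\,dx.$$

Using $\log t\le t-1$, we also have

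$$\frac d{dt}\mathrm{KL}(q\|\hat P)\le\sum_{i,j}w_{ij}(\xi_{ij})_+(q_j-q_i)=-\sum_iq_i\sum_jw_{ij}\xi_{ij}\le\|\langle\xi,\nabla\log f\rangle\|_\infty+o(1).$$

So the entropy penalty vanishes as $\beta\to0$. For concentrated $f$, small $\beta$ and all large $n$, the distribution $q_1$ lies in the required ball, and its gain is arbitrarily close to $\ell(y)-\ell(x_0)$. Together with Step 2, this proves both claims. ∎

### A.6 Proof of Theorem 3.4

It suffices to consider a comparison point $y$ with $\|y-x_0\|\le\|x_T-x_0\|$ and $\mathcal R(y)>\mathcal R(x_T)$. Translate so that $y=0$. Put $h=\mathcal R(0)-\mathcal R(x)>0$ and $r=\|x\|$. By (3), $h\le-r\dot r$, and therefore

$$\log\frac{h_0}{h_T}\ge\int\frac{\|\dot x\|^2}{-r\dot r}\,dt,\qquad -r\dot r>0. \tag{16}$$

The polygon through the proximal iterates also satisfies (16). To see this, let $\Delta=x_j-x_{j+1}\ne0$. The vector $-\Delta/\tau_j$ is a supergradient at $x_{j+1}$, so

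$$0<\tau_jh_{j+1}\le\langle\Delta,x_{j+1}\rangle,\qquad \tau_j(h_j-h_{j+1})\ge\|\Delta\|^2.$$

It follows that

$$\log\frac{h_j}{h_{j+1}}\ge\log\frac{\langle\Delta,x_j\rangle}{\langle\Delta,x_{j+1}\rangle}=\int_0^1\frac{\|\Delta\|^2}{\langle\Delta,x_j-t\Delta\rangle}\,dt.$$

The right side is the integral in (16) along this segment.

In either case, put $U=\log(r_0/r)$ and $\omega=x/r$. The integrand in (16) equals $\dot U+\|\dot\omega\|^2/\dot U$. Let $u>0$ be the final value of $U$, and let $\varphi$ be the angle between $x_0$ and $x_T$. Since $\int\|\dot\omega\|\ge\varphi$, the Cauchy–Schwarz inequality gives

$$\log(h_0/h_T)\ge u+\varphi^2/u.$$

By the law of cosines, the condition $\|x_T-x_0\|\ge r_0$ means $\cos\varphi\le e^{-u}/2$. Hence $h_T\le\mathcal E_\flat h_0$. The spiral of Section 4 attains equality. ∎

### A.7 Limitations

Theorem 3.2 concerns the continuous-time flow, smooth losses and a growing number of neighbors, and it gives no rate in $n$. The instances of Theorem 3.3 may have large intrinsic dimension. At the distance radius, the exact constant is determined only for $\lambda=0$ in Hilbert spaces. For GDRO at that radius, we show that the worst error rate lies between $\max\{\mathcal E_\flat,1-2/(\lambda T)\}$ and $\mathcal E(\lambda T)$, and its exact value remains open.
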